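# The Price of a Non-Absolute Shared Loss in Online Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of $k$ classification tasks whose hinge losses are combined by a norm. For absolute norms, Dekel, Long and Singer (2007) obtained regret $\rho RU\sqrt T$ over $T$ rounds. Here $R$ bounds the instances, $U$ bounds the Frobenius norm of the competitor, and $\rho$ is the remoteness of the dual norm. They proposed extending their framework to general norms, and to Mahalanobis norms in particular. We show that their bound fails in both cases by a factor polynomial in $k$, for all algorithms. For general norms, when $RU\ge\sqrt k$ and $T\ge(RU)^2$, the worst-case factor is $\sqrt k$ up to logarithms of $kT$. This growth occurs already for norms within any fixed distortion $1+\eta$ of the Euclidean norm. For Mahalanobis norms, when $k$ is large, $RU\ge k^{3/5}$ and $T\ge(RU)^2$, the worst-case factor is at least $k^{0.009}$ and at most $k^{1/4}$ times logarithms of $kT$. The Mahalanobis lower bound embeds a private information retrieval scheme in a single quadratic form.

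**Keywords:** online learning, multitask learning, lower bounds, Mahalanobis norms, private information retrieval

## 1. Introduction

In online multitask classification, an algorithm makes $k$ predictions on each round and is charged once for all of them. Each prediction incurs a hinge loss. These losses form a vector $\ell_t\in\mathbb R^k$, and the charge is $\mathcal L(\ell_t)$ for a fixed norm $\mathcal L$, called the *global loss*. The *regret* is the amount by which the total charge over $T$ rounds exceeds that of the best linear predictors $\mathbf w_1,\dots,\mathbf w_k$ with $\sum_j\|\mathbf w_j\|_2^2\le U^2$. All instances have Euclidean norm at most $R$.

Dekel et al. (2007) introduced this problem and treated *absolute* norms, which depend only on the magnitudes of the coordinates. Their Theorem 4, with its parameter optimized, gives a deterministic algorithm with regret at most

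$$\rho RU\sqrt T,\qquad\text{where}\quad \rho=\rho(\mathcal L)=\max_{\|\mathbf v\|_2=1}\mathcal L(\mathbf v).\tag{1}$$

By duality, $\rho$ is what they call the remoteness of the dual norm. They closed by proposing an extension to all norms, and singled out the Mahalanobis norms $\mathcal L_P(\mathbf v)=\sqrt{\mathbf v^\top P\mathbf v}$, where $P$ is positive definite.

Equation (1) makes sense for every norm, and it barely changes when the norm is perturbed. However, a non-absolute norm can decrease when one of the individual losses increases, so the global loss need not be convex in the weights. We ask whether this only obstructs the known proof or makes the problem harder. We show that the problem becomes harder, in three ways.

**General Norms** For $0<\eta\le1$ and $\eta k\ge6000$, we construct a norm within a factor $1+\eta$ of the Euclidean norm that forces regret $\Omega(\eta\sqrt k\,RU\sqrt T)$ whenever $RU\ge\sqrt k$ and $T\ge(RU)^2$. The algorithm may be randomized, nonlinear and computationally unbounded. No norm exceeds Equation (1) by more than a factor of $\sqrt k$ times logarithms of $kT$. The condition $RU\ge\sqrt k$ is mild, since without it no competitor can attain zero loss on even one round.

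**Mahalanobis Norms** A quadratic form sees only pairs of tasks, and this does help: the regret is $\tilde O(\|P\|_F^{1/2}RU\sqrt T)$, which is $\tilde O(k^{1/4})$ times Equation (1). The loss is nevertheless polynomial. For large $k$, $RU\ge k^{3/5}$ and $T\ge(RU)^2$, some Mahalanobis norm forces every algorithm to exceed Equation (1) by a factor of $k^{0.009}$. We do not determine the exact exponent.

**Deterministic Algorithms** There is a Mahalanobis norm on twenty tasks under which every deterministic algorithm has regret linear in $T$, provided that $RU\ge8$.

Much of the later work on online multitask learning exploits relatedness between tasks under convex losses (Cavallanti et al., 2010; Kakade et al., 2012; Cesa-Bianchi et al., 2022). Lugosi et al. (2009) consider global losses over finite action sets, and Raman et al. (2023) characterize which multioutput classes are learnable. We know of no earlier lower bound that separates general norms from absolute ones. The closest results concern vector-valued linear prediction in the batch setting. There, Maurer (2016) bounds the Rademacher complexity with a factor of $\sqrt k$. Schliserman and Koren (2024), improving on Magen and Shamir (2023), show that this factor is necessary for empirical risk minimization with convex losses. Their examples are still learned by gradient descent at a rate independent of $k$, whereas our lower bounds apply to every algorithm. In Section 4 we borrow their device, which goes back to Feldman (2016), of letting the loss read a labeling from a codeword. The code in Section 5 is the retrieval scheme of Beimel et al. (2000), in the finite-difference form of Henzinger and Ragavan (2026). Two-query decoders were viewed as quadratic forms by Kerenidis and de Wolf (2004), and locally decodable codes were used to build examples in normed spaces by Briët et al. (2012).

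Section 2 defines the problem and proves a lemma that converts shattering into regret. Section 3 builds a gadget that forces an algorithm to commit to a sign. Sections 4 and 5 use this gadget to prove the two main lower bounds. Section 6 proves the upper bounds, and Section 7 discusses what remains open.

## 2. Online Multitask Learning with General Norms

On round $t$ the algorithm receives a tuple $X_t=(\mathbf x_{t,1},\dots,\mathbf x_{t,k})$ with $\|\mathbf x_{t,j}\|_2\le R$. It outputs an arbitrary, possibly random, vector $\mathbf p_t\in\mathbb R^k$. It then receives $\mathbf y_t\in\{\pm1\}^k$ and pays $\mathcal L(\ell(\mathbf p_t,\mathbf y_t))$, where

$$\ell(\mathbf p,\mathbf y)_j=[1-y_jp_j]_+ .$$

A competitor $W=(\mathbf w_1,\dots,\mathbf w_k)$ predicts $WX_t=(\mathbf w_j\cdot\mathbf x_{t,j})_{j\le k}$, and we write $\|W\|_F^2=\sum_j\|\mathbf w_j\|_2^2$. The minimax regret is

$$V(\mathcal L)=\sup_{\text{dimensions}}\ \inf_{\text{algorithms}}\ \sup_{\text{sequences}}\left(\mathbb E\sum_{t=1}^T\mathcal L(\ell(\mathbf p_t,\mathbf y_t))-\min_{\|W\|_F\le U}\sum_{t=1}^T\mathcal L(\ell(WX_t,\mathbf y_t))\right).$$

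The first supremum is over the finite dimensions of the instance spaces. We use the same definition when $\mathcal L$ is a seminorm. Throughout, $c$ denotes a positive absolute constant whose value may change between occurrences.

Since the algorithm may predict any vector, a lower bound needs more than a rich class of competitors. We must also ensure that no prediction does better than these competitors on average. The next lemma states both requirements.

**Lemma 1** *Let $\mathcal L$ be a seminorm. Let $X^1,\dots,X^n$ be tuples of instances of norm at most $R_0$, and let $W^\theta$, for $\theta\in\{\pm1\}^n$, be competitors with $R_0\|W^\theta\|_F\le B$. Let $(\mathbf y,\zeta)$ be a random pair, where $\mathbf y$ is a label vector and $\zeta$ is a uniform sign. Suppose that for some $\mu$ and some $\gamma>0$:*

*(a) $\mathbb E\,\mathcal L(\ell(\mathbf p,\mathbf y))\ge\mu$ for every $\mathbf p\in\mathbb R^k$;*

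*(b) $\mathcal L(\ell(W^\theta X^i,\mathbf y))\le\mu-\gamma\theta_i\zeta$ with probability one, for every $\theta$ and $i$.*

*If $RU\ge B$ and $T\ge n(RU/B)^2$, then*

$$V(\mathcal L)\ge\frac{\gamma\sqrt n}{3B}\,RU\sqrt T .$$

**Proof** Rescale so that $R_0=R$ and $\|W^\theta\|_F\le B/R$. Let $g=\lfloor(RU/B)^2\rfloor$, and place $g$ copies of the construction in orthogonal subspaces. A competitor of norm at most $U$ can then use a separate $\theta$ in each copy.

Divide the rounds among the $ng$ tuples so that each receives at least $\lfloor T/(ng)\rfloor\ge T/(2ng)$ rounds. Draw $(\mathbf y_t,\zeta_t)$ independently on each round. By (a), every algorithm has expected total loss at least $\mu T$.

For each tuple, choose the corresponding coordinate of $\theta$ to be the sign of the sum of $\zeta_t$ over its rounds. By Khintchine's inequality, a sum of $h$ independent uniform signs has expected absolute value at least $\sqrt{h/2}$. By (b), the resulting competitor has expected loss at most

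$$\mu T-\gamma ng\sqrt{T/(4ng)}=\mu T-\tfrac\gamma2\sqrt{ngT}.$$

The lemma follows because $g\ge(RU/B)^2/2$. ■

## 3. The Sign Gadget

To establish condition (a), we use part of the norm to test the predictions of the algorithm. A *gadget* is a set of ten tasks whose labels are determined by one *driving sign* $\xi$. We name each task after its loss. The table also lists the predictions that a competitor will make, in terms of a real parameter $\tau$.

| task | $a_i$ $(i=1,2,3)$ | $a_i'$ $(i=1,2,3)$ | $e$ | $e'$ | $f$ | $f'$ |
|---|---|---|---|---|---|---|
| label | $-\xi$ | $\xi$ | $\xi$ | $+1$ | $+1$ | $+1$ |
| intended prediction | $i\tau$ | $i\tau$ | $0$ | $0$ | $\tau$ | $-\tau$ |

Let $r=f+f'-e'$ and $\Delta_i=a_i-a_i'$. We define five *checks* and one *output*, all linear in the losses:

$$c_0=e-e',\qquad c_i=a_i+a_i'-e'-ir\quad(i=1,2,3),\qquad c_4=\Delta_1-2\Delta_2+\Delta_3,$$

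$$s=3\Delta_2-2\Delta_3 .$$

If $|\tau|\ge1$, the intended predictions give $r=|\tau|$, $a_i+a_i'=1+i|\tau|$ and $\Delta_i=\xi\,\mathrm{sign}(\tau)(1+i|\tau|)$. Hence all checks vanish and $s=\xi\,\mathrm{sign}(\tau)$. Conversely, any predictions that nearly pass the checks must nearly output a sign.

**Lemma 2** *Fix any ten predictions, and let $\delta$ be the largest absolute value of a check over both values of $\xi$. There exists $\hat s\in\{\pm1\}$ such that $|s-\xi\hat s|\le150\,\delta$ for both values of $\xi$.*

**Proof** For every real $p$ we can write $[1-\xi p]_+=\alpha-\xi\beta$ with $\alpha=\max\{1,|\beta|\}$. Indeed, $(\alpha,\beta)=(1,p)$ if $|p|\le1$, and $\alpha=|\beta|=(1+|p|)/2$ otherwise. Accordingly, write

$$a_i=\alpha_i+\xi\beta_i,\qquad a_i'=\alpha_i'-\xi\beta_i',\qquad e=\alpha_0-\xi\beta_0 .$$

The values $e'$ and $r$ do not depend on $\xi$. Each check is an affine function of $\xi$, and both of its coefficients are at most $\delta$ in absolute value.

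From $c_0$ we get $|\beta_0|\le\delta$, so $1\le\alpha_0\le1+\delta$ and $|e'-1|\le2\delta$. From $c_i$ we get $|\beta_i-\beta_i'|\le\delta$, and hence $|\alpha_i-\alpha_i'|\le\delta$. Using these estimates in $c_i$, $c_4$ and $s$ gives

$$|2\alpha_i-1-ir|\le4\delta,\qquad|2\beta_1-4\beta_2+2\beta_3|\le5\delta,\qquad|s-\xi(6\beta_2-4\beta_3)|\le10\delta.\tag{2}$$

Since $\alpha_1\ge1$, we have $r\ge1-4\delta$.

Let $i\in\{2,3\}$. If $\alpha_i\ne|\beta_i|$ then $\alpha_i=1$, so $i(1-4\delta)\le ir\le1+4\delta$, which forces $\delta\ge1/12$. Thus $0\le\alpha_i-|\beta_i|\le12\delta$ in every case, and

$$\big|\,2|\beta_i|-1-ir\,\big|\le28\delta\qquad(i=2,3).\tag{3}$$

If $\beta_2\beta_3\ge0$, let $\hat s$ be a common sign of $\beta_2$ and $\beta_3$. Equation (3) gives $|6\beta_2-4\beta_3-\hat s|\le140\delta$, and the claim follows from Equation (2).

If $\beta_2\beta_3<0$, then Equations (2) and (3) give

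$$3+7r-84\delta\ \le\ 4|\beta_2|+2|\beta_3|\ \le\ 2\alpha_1+5\delta\ \le\ 1+r+9\delta .$$

Hence $2+6r\le93\delta$. Together with $r\ge1-4\delta$, this yields $1\le15\delta$ and $r\le16\delta$. It follows that $4|\beta_2|+2|\beta_3|\le40\delta$ and $|s|\le90\delta$, so either choice of $\hat s$ works. ■

An *array* consists of $J$ gadgets divided into two *sides*, driven by signs $\xi_1$ and $\xi_2$. Unless stated otherwise these signs are independent and uniform, and $\zeta=\xi_1\xi_2$. For $\mathbf s=(\mathbf s_1,\mathbf s_2)\in\mathbb R^J$, write $\xi\circ\mathbf s=(\xi_1\mathbf s_1,\xi_2\mathbf s_2)$. Let $C$ and $S$ be the linear maps that send the $10J$ losses to the checks and to the outputs. Both are block diagonal, and their operator norms are at most $8$ and $6$ respectively.

Fix arbitrary predictions and let $\ell(\xi)$ be the resulting loss vector. The quantity

$$D=\big(\|C\ell(\xi)\|_2^2+\|C\ell(-\xi)\|_2^2\big)^{1/2}$$

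does not depend on $\xi$, because it counts every gadget once with each driving sign. By Lemma 2, there is $\hat{\mathbf s}\in\{\pm1\}^J$ such that for all $\xi$,

$$\|S\ell(\xi)-\xi\circ\hat{\mathbf s}\|_2\le150D\qquad\text{and}\qquad\|C\ell(\xi)\|_2+\|C\ell(-\xi)\|_2\ge D.\tag{4}$$

To specify instances and competitors for an array, we give one instance $\mathbf x_j$ and one vector $\mathbf w_j$ per gadget. All ten tasks receive $\mathbf x_j$. The competitor uses the multiples of $\mathbf w_j$ that produce the intended predictions for $\tau=\mathbf w_j\cdot\mathbf x_j$, so its squared norm is $30\sum_j\|\mathbf w_j\|_2^2$. For the rest of the paper we fix $\varepsilon=1/600$.

Two gadgets are already enough to defeat deterministic algorithms.

**Theorem 3** *There is a Mahalanobis norm on $\mathbb R^{20}$ such that, if $RU\ge8$, every deterministic algorithm has regret at least $\varepsilon T/2$ on some sequence of length $T$.*

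**Proof** Rescale so that $R=1$. Take one gadget on each side, with outputs $s_1$ and $s_2$, and let all instances be the scalar $1$. Define

$$\mathcal L(\mathbf v)^2=\|C\mathbf v\|_2^2+\varepsilon^2(s_1-s_2)^2+(\varepsilon/45)^2\|\mathbf v\|_2^2 .$$

Given the predictions, let $\delta$ be the largest absolute value of a check over both gadgets and both driving signs. Choose one driving sign so that $\delta$ is attained, and choose the other so that $\xi_1\hat s_1\ne\xi_2\hat s_2$. Then $|s_1-s_2|\ge2-300\delta$, so

$$2\varepsilon\le\varepsilon|s_1-s_2|+\delta/2\le\sqrt{5/4}\;\mathcal L(\ell).$$

The algorithm therefore pays at least $1.7\varepsilon$ per round.

The two competitors with $(\tau_1,\tau_2)=(1,\pm1)$ have norm $\sqrt{60}<8$, and their loss vectors have Euclidean norm $\sqrt{70}<9$. On each round, $|s_1-s_2|$ is $0$ for one of them and $2$ for the other. The better of the two pays at most $1.2\varepsilon T$ in total. ■

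## 4. A Lower Bound for Nearly Euclidean Norms

Once the outputs are confined to the discrete cube, convexity of the norm is only a weak restriction, as the next lemma shows. Let $\mathrm{dist}$ denote Hamming distance divided by $J$.

**Lemma 4** *Let $\lambda:\{\pm1\}^J\to[\frac12,2]$ be even and $1$-Lipschitz with respect to $\mathrm{dist}$. There is a seminorm $M\le\|\cdot\|_2$ on $\mathbb R^J$ with $M(\mathbf z)=\lambda(\mathbf z)\sqrt J/2$ for all $\mathbf z\in\{\pm1\}^J$.*

**Proof** Let $M(\mathbf z)=\max_{\mathbf s\in\{\pm1\}^J}\lambda(\mathbf s)\,\mathbf s\cdot\mathbf z/(2\sqrt J)$. This is a seminorm because $\lambda$ is even, and it is at most $\|\mathbf z\|_2$ because $\lambda\le2$. If $\mathbf z$ is a sign vector, then

$$\lambda(\mathbf s)\,\mathbf s\cdot\mathbf z/J=\lambda(\mathbf s)\big(1-2\,\mathrm{dist}(\mathbf s,\mathbf z)\big)\le\lambda(\mathbf s)-\mathrm{dist}(\mathbf s,\mathbf z)\le\lambda(\mathbf z),$$

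with equality at $\mathbf s=\mathbf z$. ■

**Theorem 5** *Let $0<\eta\le1$ and $\eta k\ge6000$. There is a norm $\mathcal L$ on $\mathbb R^k$ with $\|\mathbf v\|_2\le\mathcal L(\mathbf v)\le(1+\eta)\|\mathbf v\|_2$ for all $\mathbf v$, such that whenever $RU\ge\sqrt k$ and $T\ge(RU)^2$,*

$$V(\mathcal L)\ge c\,\eta\sqrt k\,RU\sqrt T .$$

**Proof** Let $n=\lfloor\eta k/6000\rfloor$, $m=8n$ and $J=4m$. A Hamming ball of radius $m/4$ occupies at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. A greedy choice therefore gives codewords $E(\theta)\in\{\pm1\}^m$, for $\theta\in\{\pm1\}^n$, any two of which differ in at least $m/4$ places. Let $E_1,\dots,E_n$ be $n$ distinct codewords among these.

Take an array with $3m$ gadgets on the first side and $m$ on the second. Write $\bar{\mathbf s}=(\mathbf s_1,-\mathbf s_2)$, and let

$$Z=\big\{\pm\big(E(\theta),\,E_i,\,\mathbf 1,\,\theta_i\mathbf 1\big)\ :\ \theta\in\{\pm1\}^n,\ i\le n\big\}.$$

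We claim that $\mathrm{dist}(Z,\bar Z)\ge1/16$. If a point of $Z$ and a point of $\bar Z$ have opposite global signs, they differ throughout the third block. If they have the same global sign and different pairs $(\theta,i)$, they differ in at least $m/4$ places of the first two blocks. In the remaining case they differ throughout the fourth block.

Define

$$\psi(\mathbf s)=\big[\tfrac1{16}-\mathrm{dist}(\mathbf s,Z)\big]_+,\qquad\lambda(\mathbf s)=1+\tfrac12\big(\psi(\bar{\mathbf s})-\psi(\mathbf s)\big).$$

The function $\lambda$ meets the conditions of Lemma 4 and satisfies $\lambda(\mathbf s)+\lambda(\bar{\mathbf s})=2$. It equals $1-\frac1{32}$ on $Z$ and $1+\frac1{32}$ on $\bar Z$. Let $M$ be the seminorm given by the lemma, and set

$$\mathcal L_0(\mathbf v)=\|C\mathbf v\|_2+\varepsilon M(S\mathbf v)\ \le\ 9\|\mathbf v\|_2 .$$

For arbitrary predictions, $\mathbb E\,\lambda(\xi\circ\hat{\mathbf s})=1$. Equation (4) then gives

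$$\mathbb E\,\mathcal L_0(\ell(\xi))\ge D/2+\varepsilon\sqrt J/2-150\varepsilon D\ge\varepsilon\sqrt J/2.\tag{5}$$

The gadgets receive scalar instances and weights. Let $X^i$ have instances $(\mathbf 1,E_i,\mathbf 1,\mathbf 1)$, and let $W^\theta$ have weights $(E(\theta),\mathbf 1,\mathbf 1,\mathbf 1)$. The checks vanish, and the output is $\xi_1(E(\theta),E_i,\mathbf 1,\zeta\mathbf 1)$. This vector lies in $Z$ if $\zeta=\theta_i$ and in $\bar Z$ otherwise. Hence the value of $\mathcal L_0$ for this competitor is

$$\frac{\varepsilon\sqrt J}2\Big(1-\frac{\theta_i\zeta}{32}\Big).\tag{6}$$

It remains to hide $\mathcal L_0$ inside a nearly Euclidean norm. Give each of the other $k'=k-10J$ tasks the instance $0$ and the label $\xi_1$. Write $\mathbf v=(\mathbf v',\mathbf v'')$, where $\mathbf v'$ belongs to the array. With $\kappa=\eta/2$, define

$$\mathcal L(\mathbf v)=\max\Big\{\|\mathbf v\|_2,\ \ (1+\kappa)\frac{|\mathbf 1\cdot\mathbf v''|}{\sqrt{k'}}+\frac{\sqrt\kappa}9\,\mathcal L_0(\mathbf v')\Big\}.$$

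This is a norm. By the Cauchy–Schwarz inequality, it is at most $\sqrt{(1+\kappa)^2+\kappa}\,\|\mathbf v\|_2\le(1+\eta)\|\mathbf v\|_2$.

Each added task has expected loss at least $1$ under any prediction. Together with Equation (5), this gives condition (a) of Lemma 1 with

$$\mu=(1+\kappa)\sqrt{k'}+\varepsilon\sqrt{\kappa J}/18 .$$

For our competitors, $\mathbf v''=\mathbf 1$ and every entry of $\mathbf v'$ is at most $4$. Since $170J\le\eta k$, we have

$$\|\mathbf v\|_2^2\le k'+160J\le(1+\eta)k'\le(1+\kappa)^2k' .$$

The maximum defining $\mathcal L$ is therefore attained by its second term. Equation (6) now gives condition (b) with $\gamma=\varepsilon\sqrt{\kappa J}/576$.

Finally, $B^2=30J$ lies between $n$ and $k$, so Lemma 1 applies. It gives the theorem because $\gamma\sqrt n/B$ is a constant multiple of $\sqrt{\eta n}$, and $n\ge\eta k/12000$. ■

## 5. A Lower Bound for Mahalanobis Norms

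The norm of the previous section decodes all of $\theta$ by maximizing over exponentially many codewords. A quadratic form must instead recover $\theta_i$ from correlations between pairs of tasks, although each task stores only a small part of the information in $\theta$. Two-server private information retrieval provides codes with this property. We need the following version, which is proved in Appendix A.

**Lemma 6** *Let $q\ge3$ be odd, and set*

$$d=32q,\qquad b=2^{q-1},\qquad m=\sum_{j<q/2}\binom dj,\qquad n=\Big\lfloor\frac12\binom dq\Big\rfloor,\qquad\Lambda=\lceil\sqrt{bd}\,\rceil .$$

*For $i\le n$, $z\in\mathbb F_2^d$ and $\theta\in\{\pm1\}^n$, there exist shifts $t_i\in\mathbb F_2^d$, signs $\kappa_{i,z}$, vectors $\chi_i\in\{0,1\}^m$ with $b$ ones, and vectors $\mathbf u_z^\theta\in\{\pm1\}^m$, with the following properties. Each $\mathbf u^\theta_z\cdot\chi_i$ is an even integer of absolute value at most $2\Lambda$. Moreover, the function $F_i^\theta(z)=\kappa_{i,z}(-1)^{\mathbf u_z^\theta\cdot\chi_i/2}$ satisfies*

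$$F_i^\theta(z+t_i)=\theta_iF_i^\theta(z)\qquad\text{for all }z.\tag{7}$$

Two obstacles separate this lemma from a lower bound. First, the shift $t_i$ changes from round to round, while the norm is fixed. We handle this by placing different shifts in orthogonal subspaces and letting the instances select the subspace. Second, $F_i^\theta$ is a parity, while gadgets compute thresholds. We use the classical representation of parity as an alternating sum of thresholds (see, for example, Hajnal et al., 1993). We take an *odd* number of thresholds, so that the algorithm cannot make the sum vanish.

**Theorem 7** *There is $k_0$ such that the following holds. For all $k\ge k_0$, $RU\ge k^{3/5}$ and $T\ge(RU)^2$, there is a positive definite $k\times k$ matrix $P$ with*

$$V(\mathcal L_P)\ge k^{0.009}\,\rho(\mathcal L_P)\,RU\sqrt T .$$

*One can take $P=P_0+\lambda^2I$, where $P_0$ depends only on $k$, and $\lambda>0$ is any number that is small enough in terms of $k$, $RU$ and $T$.*

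**Proof** We use the notation of Lemma 6 and choose $q$ at the end. Let $n'$ be the power of two in $[n,2n)$, and let $h_1,\dots,h_n\in\{\pm1\}^{n'}$ be distinct rows of a Hadamard matrix. Set $G=2^dn'$ and $L=2\Lambda+1$.

Identify $\mathbb R^G$ with $\mathbb R^{\mathbb F_2^d}\otimes\mathbb R^{n'}$. The subspaces $\mathbb R^{\mathbb F_2^d}\otimes h_i$ are mutually orthogonal. We can therefore define an orthogonal map $O$ by

$$O(F\otimes h_i)=F(\cdot+t_i)\otimes h_i\qquad(i\le n),$$

letting $O$ be the identity on the orthogonal complement of these subspaces. By Equation (7),

$$O(F_i^\theta\otimes h_i)=\theta_i\,F_i^\theta\otimes h_i.\tag{8}$$

Take an array with $J=2GL$ gadgets. On each side, index the gadgets by triples $(z,a,l)$ with $z\in\mathbb F_2^d$, $1\le a\le n'$ and $-\Lambda\le l\le\Lambda$. Let $\Sigma:\mathbb R^{GL}\to\mathbb R^G$ be summation over $l$, which has operator norm $\sqrt L$. Define

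$$M(\mathbf s)=\frac{\|\Sigma\mathbf s_1-O\Sigma\mathbf s_2\|_2}{\sqrt{2L}},\qquad\mathcal L_0(\mathbf v)^2=\|C\mathbf v\|_2^2+\varepsilon^2M(S\mathbf v)^2 .$$

Then $M\le\|\cdot\|_2$ and $\rho(\mathcal L_0)\le9$. Also, $\mathcal L_0(\mathbf v)^2=\mathbf v^\top P_0\mathbf v$ for a positive semidefinite matrix $P_0$. Let $A=\sqrt{2G/L}$. We verify the conditions of Lemma 1 with $\mu=\gamma=\varepsilon A/2$.

We begin with condition (b). On both sides, give gadget $(z,a,l)$ the weight vector $(\mathbf u_z^\theta,1)$ in $W^\theta$. In $X^i$, give it the instance

$$(-1)^l\,\kappa_{i,z}\,h_i(a)\,(\chi_i,\ 1-2l).$$

The inner product of these vectors is an odd integer, so all checks vanish. For every integer $j$ with $|j|\le\Lambda$,

$$\sum_{l=-\Lambda}^{\Lambda}(-1)^l\,\mathrm{sign}(2j-2l+1)=2\sum_{l=-\Lambda}^{j}(-1)^l-(-1)^\Lambda=(-1)^j .$$

Applying this with $j=\mathbf u_z^\theta\cdot\chi_i/2$ shows that the outputs satisfy

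$$\Sigma\mathbf s_1=\xi_1F_i^\theta\otimes h_i,\qquad\Sigma\mathbf s_2=\xi_2F_i^\theta\otimes h_i .$$

By Equation (8), the competitor's loss is

$$\varepsilon\,|\xi_1-\theta_i\xi_2|\sqrt{G/(2L)}=(1-\theta_i\zeta)\,\varepsilon A/2,$$

as required.

For condition (a), fix arbitrary predictions, and take $D$ and $\hat{\mathbf s}$ from Equation (4). The value $M(\xi\circ\hat{\mathbf s})$ depends only on $\zeta$, and we denote it by $M_\zeta$. Every coordinate of $\Sigma\hat{\mathbf s}_1$ and $\Sigma\hat{\mathbf s}_2$ is a sum of an odd number of signs, so its absolute value is at least $1$. The parallelogram law gives

$$M_+^2+M_-^2=\frac{\|\Sigma\hat{\mathbf s}_1\|_2^2+\|\Sigma\hat{\mathbf s}_2\|_2^2}L\ge A^2.\tag{9}$$

By the first inequality in Equation (4),

$$\mathcal L_0(\ell(\xi))\ge\sqrt{\|C\ell(\xi)\|_2^2+\varepsilon^2M_\zeta^2}-150\varepsilon D .$$

Average this over $\xi$ and $-\xi$, which have the same $\zeta$. The triangle inequality in $\mathbb R^2$ and the second inequality in Equation (4) give

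$$\mathbb E\big[\mathcal L_0(\ell(\xi))\mid\zeta\big]\ge\sqrt{D^2/4+\varepsilon^2M_\zeta^2}-150\varepsilon D .$$

For $x,u,v\ge0$, concavity gives $\sqrt{x+u}+\sqrt{x+v}\ge\sqrt x+\sqrt{x+u+v}$. Combining this with Equation (9),

$$\mathbb E\,\mathcal L_0(\ell(\xi))\ge\tfrac12\big(D/2+\varepsilon A\big)-150\varepsilon D=\varepsilon A/2 .$$

This is condition (a).

We now compute the parameters. The instances have squared norm at most $b+L^2\le2L^2$, and $\|W^\theta\|_F^2=60GL(m+1)$. We may thus take $B^2=120GL^3(m+1)$, which exceeds $n$. Then

$$\frac{\gamma\sqrt n}{B}=\frac{\varepsilon}{2L^2}\sqrt{\frac n{60(m+1)}}.\tag{10}$$

Let $H_1=0.20062\ldots$ and $H_2=0.11611\ldots$ be the binary entropies of $1/32$ and $1/64$. As $d\to\infty$,

$$n=2^{(H_1+o(1))d},\qquad m=2^{(H_2+o(1))d},\qquad L=2^{(1/64+o(1))d}.$$

Given $k$, choose the largest odd $q$ for which $10J\le k$. The remaining tasks receive the instance $0$ and the label $+1$, and $\mathcal L_0$ ignores them. Then

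$$k=2^{(1+H_1+1/64+o(1))d}=2^{(1.2162\ldots+o(1))d},\qquad B^2=2^{(1.3636\ldots+o(1))d}.$$

Hence $B\le k^{3/5}$ for large $k$, and Lemma 1 applies. The quantity in Equation (10) equals $k^{\omega+o(1)}$, where

$$\omega=\frac{(H_1-H_2)/2-1/32}{1+H_1+1/64}=0.00904\ldots$$

For all large $k$ we conclude that $V(\mathcal L_0)\ge20\,k^{0.009}RU\sqrt T$.

Finally, let $P=P_0+\lambda^2I$ with $0<\lambda\le1$. Then $\mathcal L_0\le\mathcal L_P\le\mathcal L_0+\lambda\|\cdot\|_2$, so $\rho(\mathcal L_P)\le10$. The loss vector of any competitor has Euclidean norm at most $\sqrt k+RU$. Therefore

$$V(\mathcal L_P)\ge V(\mathcal L_0)-\lambda T(\sqrt k+RU),$$

and every sufficiently small $\lambda$ gives the theorem. ■

## 6. Upper Bounds

We now show that Theorem 5 is tight in $k$ up to logarithms, and that Mahalanobis norms are polynomially easier than general norms.

**Theorem 8** *Let $k,T\ge2$. Every norm $\mathcal L$ on $\mathbb R^k$ satisfies*

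$$V(\mathcal L)=O\big(\sqrt k\,\rho(\mathcal L)\,RU\sqrt T\,\log^{3/2}(kT)\big).$$

*Every positive definite $k\times k$ matrix $P$ satisfies*

$$V(\mathcal L_P)=O\big(\|P\|_F^{1/2}\,RU\sqrt T\,\log^{5/2}(kT)\big).$$

*The implied constants are absolute.*

The first bound follows from a standard covering argument. For the second, we describe each task by a short unbiased estimate, an idea taken from Daniely and Granot (2019). The errors of different tasks then largely cancel in a quadratic form. A similar cancellation underlies the simulation of one quantum query by Aaronson and Ambainis (2015).

**Proof** Rescale so that $R=1$, and write $\rho=\rho(\mathcal L)$. For an example $z=(X,\mathbf y)$, let $g_W(z)=\mathcal L(\ell(WX,\mathbf y))$. A *$\gamma$-cover* is a finite set of rules, each of which outputs a number $v_t$ as a function of $z_1,\dots,z_t$. We require that for every $W$ with $\|W\|_F\le U$ and every sequence of examples, some rule satisfies

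$$\frac1T\sum_{t=1}^T\big(v_t-g_W(z_t)\big)^2\le\gamma^2 .$$

Let $N(\gamma)$ be the smallest size of a $\gamma$-cover. It bounds the sequential $\ell_2$ covering number on every tree of depth $T$.

We use the following result of Rakhlin et al. (2015). For a continuous loss with values in $[-1,1]$, on compact sets of actions and examples, the minimax regret of randomized algorithms is at most

$$2\inf_{0<\alpha\le1}\Big\{4\alpha T+12\sqrt T\int_\alpha^1\sqrt{\log N_2(\gamma)}\,d\gamma\Big\},$$

where $N_2$ is the sequential $\ell_2$ covering number of the loss class. Since $|g_W-\mathcal L(\mathbf 1)|\le\rho U$, we may shift and rescale our loss and take $\alpha=T^{-1/2}$. It follows that if $\log N(\gamma)\le K^2/\gamma^2$ for all $0<\gamma\le\rho U$, then

$$V(\mathcal L)\le8\rho U\sqrt T+12K\sqrt T\log T.\tag{11}$$

Both covers are built from Perceptron-style *trackers*. A tracker for task $j$ at resolution $\sigma$ starts from $\tilde{\mathbf w}=0$. On round $t$, as long as $|(\mathbf w_j-\tilde{\mathbf w})\cdot\mathbf x_{t,j}|>\sigma$, it adds $\pm\sigma\mathbf x_{t,j}$ to $\tilde{\mathbf w}$, with the sign of this inner product. Each step reduces $\|\mathbf w_j-\tilde{\mathbf w}\|_2^2$ by at least $\sigma^2$, so there are at most $\|\mathbf w_j\|_2^2/\sigma^2$ steps in total. After the steps of round $t$, the hinge loss of $\tilde{\mathbf w}$ is within $\sigma$ of that of $\mathbf w_j$. A rule that is given the rounds and signs of the steps can reproduce the tracker from the examples alone.

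For a general norm, track every task at resolution $\sigma=\gamma/(\rho\sqrt k)$ and apply $\mathcal L$ to the tracked losses. The error on each round is at most $\gamma$. A rule is specified by a list of at most $U^2/\sigma^2$ symbols from an alphabet of size $2kT$. Equation (11) with $K^2=k\rho^2U^2\log(2kT+1)$ proves the first bound.

For a Mahalanobis norm, let $\phi=\|P\|_F^{1/2}\ge\rho$ and $H=\lceil\log_4k\rceil$. Fix $W$ and a sequence of examples. For $0\le h\le H$, track each task at resolution $2^{-h}\sigma$, and let $\ell^h$ be the vector of tracked losses on a given round.

Let $I_{j,h}$, for $j\le k$ and $1\le h\le H$, be pairwise independent Bernoulli variables with means $4^{-h}$, shared by all rounds. They can be generated from a random affine map on the field with $Q=16^H\ge kH$ elements: evaluate the map at distinct points and test membership in sets of the appropriate sizes. Define

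$$\hat\ell_j=\ell_j^0+\sum_{h=1}^H4^hI_{j,h}\,(\ell_j^h-\ell_j^{h-1}).$$

The vector $\hat\ell$ has mean $\ell^H$ and uncorrelated coordinates. Since $|\ell_j^h-\ell_j^{h-1}|\le3\cdot2^{-h}\sigma$, each coordinate has variance at most $v=9H\sigma^2$.

Let $\hat\ell'$ be an independent copy of $\hat\ell$, and put $Y=\hat\ell^\top P\hat\ell'$ and $\nu=\mathcal L_P(\ell^H)$. Expanding around $\ell^H$ expresses $Y-\nu^2$ as a sum of three uncorrelated terms of mean zero. This gives

$$\mathbb E(Y-\nu^2)^2\le2v\|P\ell^H\|_2^2+v^2\|P\|_F^2\le2v\phi^2\nu^2+v^2\phi^4 .$$

Our estimate of the global loss is $\sqrt{[Y]_+}$. It satisfies

$$\big(\sqrt{[Y]_+}-\nu\big)^2\le\min\big\{|Y-\nu^2|,\ (Y-\nu^2)^2/\nu^2\big\}.$$

Use the first term if $\nu^2\le v\phi^2$ and the second otherwise. In both cases the expectation is at most $3v\phi^2$. In addition, $|\nu-g_W(z_t)|\le\rho\sqrt k\,2^{-H}\sigma\le\phi\sigma$. The mean squared error of the estimate is therefore at most $56H\phi^2\sigma^2$ on every round.

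The tracker of task $j$ at level $h$ is needed only if $h=0$, or if $I_{j,h}$ or $I_{j,h+1}$ equals $1$ in one of the two copies. This has probability at most $3\cdot4^{-h}$. The expected total number of steps of the needed trackers is thus at most $6HU^2/\sigma^2$. By Markov's inequality, one of the $Q^4$ pairs of affine maps gives both an average squared error of at most $168H\phi^2\sigma^2$ and at most $18HU^2/\sigma^2$ steps.

A rule is specified by this pair of maps and by the round, task, level and sign of each step. Choosing $\sigma$ so that $\gamma^2=168H\phi^2\sigma^2$, we obtain

$$\log N(\gamma)\le4\log Q+\frac{18HU^2}{\sigma^2}\log\big(2kT(H+1)+1\big).$$

For $\gamma\le\rho U$ we have $\sigma\le U$, so the second term dominates. Equation (11) with $K=O(\phi UH\sqrt{\log(kT)})$ proves the second bound. ■

**Corollary 9** *Let $k\ge6000$, $RU\ge\sqrt k$ and $T\ge k$. Then, with the supremum taken over all norms on $\mathbb R^k$,*

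$$c\ \le\ \sup_{\mathcal L}\frac{V(\mathcal L)}{\rho(\mathcal L)\sqrt k\,\min\{RU\sqrt T,\,T\}}\ \le\ O\big(\log^{3/2}(kT)\big).$$

*If $k\ge k_0$, $RU\ge k^{3/5}$ and $T\ge(RU)^2$, then*

$$k^{0.009}\ \le\ \sup_{P\succ0}\frac{V(\mathcal L_P)}{\rho(\mathcal L_P)RU\sqrt T}\ \le\ O\big(k^{1/4}\log^{5/2}(kT)\big).$$

**Proof** For the first lower bound, apply Theorem 5 with $\eta=1$, after reducing $U$ to $\sqrt T/R$ if $T<(RU)^2$. For the first upper bound, combine Theorem 8 with the algorithm that always predicts $0$, which pays $\mathcal L(\mathbf 1)\le\rho\sqrt k$ per round. The second statement follows from Theorems 7 and 8, since $\|P\|_F\le\sqrt k\,\rho(\mathcal L_P)^2$. ■

## 7. Discussion

The restriction to absolute norms in Dekel et al. (2007) cannot simply be dropped. Without it, sublinear regret may require randomization, and remoteness no longer controls the regret even of randomized algorithms. Two norms that agree to within one percent on every vector can have minimax regrets that differ by a factor of order $\sqrt k$, and up to logarithms no norm exceeds Equation (1) by more.

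For Mahalanobis norms we have shown that the price is polynomial in $k$, but its exponent is only located in $[0.009,\,1/4]$. In our construction, Equation (10) makes the gain roughly $\sqrt{n/m}\,/\,b$, where $n$ is the message length, $m$ is the size of a block, and $b$ is the number of bits read from a block. A code of the same form with a better trade-off between these quantities and the number of blocks would raise the lower bound.

Our hard matrices are ill-conditioned, and their ridge term depends on the horizon. We do not know whether a polynomial price persists when the condition number is bounded. Finally, Theorem 8 does not provide efficient algorithms, and it remains open which non-absolute norms allow its rates to be attained in polynomial time.

## Appendix A. The Finite-Difference Code

In this appendix we prove Lemma 6. Equation (12) below is the finite-difference identity behind the retrieval scheme of Henzinger and Ragavan (2026). We add a random mask, which keeps the inner products small and so reduces the number of thresholds needed in Section 5.

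Let $\mathcal S$ be the family of $q$-element subsets of $\{1,\dots,d\}$. For a message $\vartheta\in\{\pm1\}^{\mathcal S}$ and a point $z\in\mathbb F_2^d$, let $f_\vartheta(z)$ be the product of $\vartheta_S$ over all $S\in\mathcal S$ contained in the support of $z$. Write $1_A$ for the indicator vector of a set $A$. For every $z$ and every $S\in\mathcal S$,

$$\prod_{A\subseteq S}f_\vartheta(z+1_A)=\vartheta_S.\tag{12}$$

Indeed, the factor $\vartheta_S$ occurs for exactly one $A$. If $S'\ne S$, there is an element of $S\setminus S'$. Toggling this element in $A$ does not affect whether $\vartheta_{S'}$ occurs, so $\vartheta_{S'}$ occurs an even number of times.

Call a set *small* if it has fewer than $q/2$ elements. There are $m$ small subsets of $\{1,\dots,d\}$, and each $S\in\mathcal S$ contains $b$ of them. Let

$$F_S^\vartheta(z)=\prod_{A\subseteq S,\ A\text{ small}}f_\vartheta(z+1_A).$$

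Since $q$ is odd, complementation within $S$ exchanges the small subsets with the others. Equation (12) therefore becomes

$$F_S^\vartheta(z)\,F_S^\vartheta(z+1_S)=\vartheta_S.\tag{13}$$

Fix a mask $\pi:\mathbb F_2^d\to\{\pm1\}$. Let $\mathbf u_z^\vartheta$ have coordinates $\pi(z+1_A)f_\vartheta(z+1_A)$, indexed by the small sets $A$. Let $\chi_S$ indicate the small subsets of $S$, and let $\kappa_{S,z}$ be the product of $\pi(z+1_A)$ over these subsets. The number $\mathbf u_z^\vartheta\cdot\chi_S$ is a sum of $b$ signs. Since $4$ divides $b$, this sum is even and the product of the signs is $(-1)^{\mathbf u_z^\vartheta\cdot\chi_S/2}$. Hence

$$F_S^\vartheta(z)=\kappa_{S,z}(-1)^{\mathbf u_z^\vartheta\cdot\chi_S/2}.\tag{14}$$

Call $\vartheta$ *good* if $|\mathbf u_z^\vartheta\cdot\chi_S|\le2\Lambda$ for all $z$ and $S$. When $\pi$ is uniformly random, each of these inner products is a sum of $b$ independent uniform signs. By Hoeffding's inequality and a union bound over at most $4^d$ pairs $(z,S)$, a fixed message fails to be good with probability at most $2\cdot4^de^{-2d}\le1/2$. We can therefore fix a mask for which at least $2^{|\mathcal S|-1}$ messages are good.

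This number exceeds $\sum_{j<n}\binom{|\mathcal S|}j$. By the Sauer–Shelah lemma, there are $S_1,\dots,S_n\in\mathcal S$ such that every $\theta\in\{\pm1\}^n$ extends to a good message $\vartheta$ with $\vartheta_{S_i}=\theta_i$ for all $i$. Choose one such extension for each $\theta$, and set

$$\mathbf u_z^\theta=\mathbf u_z^\vartheta,\qquad t_i=1_{S_i},\qquad\chi_i=\chi_{S_i},\qquad\kappa_{i,z}=\kappa_{S_i,z}.$$

Equations (13) and (14) give Equation (7). ■
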